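\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{How Good Are the Cores that Greedy Search Finds?\\
A Dimension-Free Theory with a Sharp Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
`Cluster-as-Distribution' clustering extracts a core for each cluster and gives every point to the core whose kernel mean embedding scores it highest. Zhang, Ting and Chawla bound the embedding error by a truncation term, an estimation term and a core bias, and derive regret and recovery guarantees from this bound. Their core bias is a property of the output and is not controlled in advance. We control it in two ways, in every dimension and for every normalized nonnegative kernel. First, with no assumption on the distribution, a core of $m$ points estimates the distribution truncated to the core's own region at the rate $m^{-1/2}$, up to a logarithm for small cores. Second, if the dense region has sparsest-cut constant $h$, the largest core among $s$ samples has bias $O(e^{-sh})$. This gives an end-to-end guarantee for Kernel-Bounded Clustering on unlabeled data, with no hypothesis on the cores or on a score margin. On $n$ points from $k$ separated clusters of equal weight, it mislabels a fraction $O(e^{-nh/k})$, and it recovers every label when $nh/k-\ln n\to\infty$. A matching lower bound shows that no algorithm improves this order or this threshold.
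\end{abstract}

\section{Introduction}

`Cluster-as-Distribution' (CaD) clustering models each cluster as a sample from an unknown distribution. Its simplest instance is Kernel-Bounded Clustering (KBC) \cite{kbc}. KBC joins two points of a subsample when their kernel value exceeds a threshold $\tau$, takes the $k$ largest connected components as cores, and labels the whole dataset in one greedy pass.

Zhang, Ting and Chawla \cite{ztc} analyze this scheme through the distance between the embedding $\mu_\cP$ of a cluster and the embedding $\hat\mu_G$ of its core. Let $U$ consist of $s$ samples from a truncation $\cQ$ of $\cP$. For the Gaussian kernel of bandwidth $\sigma$, their Theorem~2 gives, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\|\mu_\cP-\hat\mu_G\|\le \|\mu_\cP-\mu_\cQ\|+\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt s}+\Big(\frac r\sigma+B\Big),
\end{equation}
with the first term expanded for large $\sigma$. Here $r$ bounds the distance moved by a map from $U$ to $G$, and $B$ measures how unevenly that map loads $G$. If every embedding error is at most $\varepsilon$, they obtain regret at most $2n\varepsilon$ on $n$ points. They also recover the labels given by the true embeddings when $\varepsilon$ is below half the smallest score margin.

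The core bias $r/\sigma+B$ limits these results. As soon as a KBC core misses one point of $U$, that point is adjacent to no core point, so $r/\sigma\ge\sqrt{2\ln(1/\tau)}$ however large $s$ is. An alternative bound in the appendix of \cite{ztc} assumes that the core already contains all samples in the interior of the dense region. That paper lists the dependence of these conditions on dimension, and the restriction to the Gaussian kernel, as limitations.

We therefore ask: (i) Which distribution does a core estimate? (ii) How much of a cluster does a core miss? (iii) Can another algorithm label the data better? Our contributions are:
\begin{enumerate}
\item \textbf{A total error bound without core bias.} For every distribution and all thresholds at once, the error of a core equals the bias of truncating to its own region, up to an estimation error (Theorem~\ref{thm:total}).
\item \textbf{An exponential bound on the missed mass.} Under a cut condition on $\cQ$ alone, $r/\sigma+B$ in \eqref{eq:old} can be replaced by $25e^{-sh}/\delta$, apart from an exponentially small failure probability (Theorem~\ref{thm:exp}).
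\item \textbf{Regret and true label recovery for KBC on unlabeled data.} The regret bound gains an exponentially small factor on separated clusters, and no margin is assumed (Theorems~\ref{thm:regret} and~\ref{thm:labels}).
\item \textbf{A matching lower bound} for all clustering algorithms (Theorem~\ref{thm:lower}).
\end{enumerate}
Appendix~\ref{app:notation} lists the notation, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work and Preliminaries}

\subsection{Cores and Their Embeddings}

Let $\kappa$ be a measurable positive definite kernel on a standard Borel space, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. We assume throughout that $0\le\kappa\le1$ and $\kappa(x,x)=1$. This covers the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$. It also covers a partition-based Isolation Kernel \cite{ik} built from separate data. Write
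\[
\mu_\cP=\int\phi\,d\cP,\qquad \hat\mu_G=\frac1{|G|}\sum_{g\in G}\phi(g).
\]
Any two embeddings are at distance at most $\sqrt2$. Sample points are counted with multiplicity, and all procedures are assumed measurable.

For $\tau\in(0,1)$, call $x$ and $y$ \emph{adjacent} if $\kappa(x,y)>\tau$, and let $B_\tau(x)$ be the set of points adjacent to $x$. For the Gaussian kernel this is the open ball of radius $\varepsilon_\tau=\sigma\sqrt{2\ln(1/\tau)}$. Adjacency defines the \emph{threshold graph} of a sample. KBC takes its $k$ largest components $G_1,\dots,G_k$ and labels $x$ by $\arg\max_j\langle\phi(x),\hat\mu_{G_j}\rangle$. As in \cite{ztc}, we omit the final refinement step of KBC.

\subsection{Guarantees for Nonparametric Clustering}

The closest statistical result outside \cite{ztc} is due to Schiebinger, Wainwright and Yu \cite{swy}. They analyze spectral clustering through the kernel overlap between mixture components and a cut parameter $\Gamma$ within components, and we adopt this way of describing a mixture. Their Theorem~2 requires $n\gtrsim\Gamma^{-8}$, and its bound on the fraction of exceptional points is of order at least $n^{-1/2}$. We need $n\gtrsim h^{-1}$ and obtain an exponentially small fraction. The comparison is not literal, because $\Gamma$ is normalized by degrees and $h$ is not. Recovery under separation of the embeddings is studied in \cite{vankadara}. In fixed dimension, components of neighborhood graphs have been analyzed through continuum percolation and covering arguments \cite{hartigan,penrose,arias}.

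\subsection{Random Graphs and Probabilistic Tools}

Manners \cite[Lemma~A.1]{manners} shows that $s$ random vertices of a graph with normalized Cheeger constant $h$ induce a connected subgraph with high probability once $s\gtrsim h^{-4}\ln(2/h)\ln s$. Theorem~\ref{thm:exp} needs only $sh-\ln s\to\infty$, which is the Erd\H{o}s--R\'enyi threshold. Related recent work treats connectivity of graphon samples \cite{graphon} and site percolation on regular graphs \cite{dkm}.

Two known ideas underlie our proofs. Exploring a cluster produces a martingale, as used in percolation \cite{akn} and in estimation on Poisson stopping sets \cite{hulls}. A rule that is unaffected by deleting unselected points can be analyzed by double counting, as in sampling lemmas \cite{kkt,gw} and stable compression \cite{bhmz}. We also use the following two inequalities.

\begin{fact}[Bernstein form of {\cite[Theorem~3.4]{pinelis}}]\label{fact:pinelis}
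Let $(f_j)$ be a martingale in a separable Hilbert space with $f_0=0$. Suppose that its increments satisfy $\|d_j\|\le a$ and $\sum_j\E_{j-1}\|d_j\|^2\le v$ almost surely. Then $\Prob(\sup_j\|f_j\|\ge\sqrt{2vL}+2aL/3)\le2e^{-L}$ for every $L>0$.
\end{fact}

\begin{fact}[{\cite[Lemma~2]{ztc}}]\label{fact:iid}
If $U$ consists of $s$ i.i.d.\ points from $\cQ$, then $\|\mu_\cQ-\hat\mu_U\|\le(1+\sqrt{2\ln(1/\delta)})/\sqrt s$ with probability at least $1-\delta$.
\end{fact}

\section{Error Analysis of Grown Cores}

In this section the sample is i.i.d.\ from an arbitrary distribution $\cP$. It may be one cluster, a dense region, or a mixture of overlapping clusters.

\subsection{The Region of a Core}

\begin{definition}[Growth procedure]
A growth procedure starts its cores from $\ell\ge1$ sample points, called seeds, and runs for a bounded number of steps. At step $t$ it chooses a set $A_t$ disjoint from $A_1,\dots,A_{t-1}$, and a core to receive it. That core absorbs all non-seed sample points in $A_t$. Both choices follow a fixed rule that sees only the seeds and the points absorbed so far.

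The \emph{region} $Z_G$ of a core $G$ is the union of the sets it has received. Put $\cQ_G=\cP(\cdot\mid Z_G)$ and $\eta_G=\cP(Z_G^c)$, with $\cQ_G=\cP$ if $\cP(Z_G)=0$.
\end{definition}

A component $G$ of the threshold graph is grown from any of its points by breadth-first search. Its region is $Z_G=\bigcup_{g\in G}B_\tau(g)$. We use this notation for other sets of vertices too.

\subsection{Estimation Error}

The region depends on the data, and the possible regions need not form a class with uniform convergence. The following lemma uses the order of growth instead.

\begin{lemma}[One run]\label{lem:run}
Run a growth procedure from fixed seeds on $N$ further i.i.d.\ points from $\cP$, and fix one of its cores. Let $G_t$ be the points it has absorbed by step $t$, and let $Z_t$ be its region at that step. Let $\psi$ take values in the unit ball of a separable Hilbert space, and let $K\ge L\ge1$. With probability at least $1-8e^{-L}$, every $t$ with $|G_t|\le K$ satisfies
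\[
\Big\|\sum_{x\in G_t}\psi(x)-N\int_{Z_t}\psi\,d\cP\Big\|\le C_0\sqrt{KL},
\]
where $C_0$ is a universal constant.
\end{lemma}

\subsection{Total Error}

\begin{theorem}[Total error without core bias]\label{thm:total}
There is a universal constant $C$ with the following property. Draw $s$ i.i.d.\ points from $\cP$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\tau\in(0,1)$ and all components $G$ of the threshold graph,
\begin{equation}\label{eq:main}
\|\hat\mu_G-\mu_{\cQ_G}\|\le C\sqrt{L/m},\qquad |m-s(1-\eta_G)|\le C(\sqrt{mL}+L),
\end{equation}
where $m=|G|$ and $L=\ln\frac{2s}{m\delta}$. Consequently, for every target distribution $\cP^\star$,
\[
\Big|\underbrace{\|\mu_{\cP^\star}-\hat\mu_G\|}_{\text{total error}}-\underbrace{\|\mu_{\cP^\star}-\mu_{\cQ_G}\|}_{\text{truncation bias}}\Big|\le \underbrace{C\sqrt{L/m}}_{\text{estimation error}}.
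\]
The same bounds hold, with $L=\ell\ln(2s/\delta)$, for all cores of any given growth procedure. Its $\ell$ seeds may be chosen after seeing the whole sample.
\end{theorem}

The bound is two-sided, so it identifies the total error. It allows $\tau$ to be tuned on the data. If $G$ holds a fixed fraction of the sample, the rate is $m^{-1/2}$ with no logarithm. This rate cannot be improved: when all pairs in the support are adjacent, $\cQ_G=\cP$ and $\E\|\hat\mu_G-\mu_\cP\|^2=(1-\|\mu_\cP\|^2)/m$.

For $\cP^\star=\cP$ the truncation bias is at most $\sqrt2\,\eta_G$, and \eqref{eq:main} estimates $\eta_G$ from the size of the core. We next bound $\eta_G$ before any data are seen.

\section{Error Analysis of the Missed Mass}

\subsection{A Cut Condition}

From now on $\tau$ is fixed.

\begin{definition}
For $h\in(0,1]$, a distribution $\cQ$ is \emph{$h$-connected} if every measurable set $A$ satisfies
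\[
\int_{A^c}\cQ(B_\tau(x)\cap A)\,d\cQ(x)\ge h\,\cQ(A)\,\cQ(A^c).
\]
\end{definition}

This is a lower bound on the sparsest cut of the population graph. It requires no density, smoothness or upper bound on degrees.

\begin{lemma}\label{lem:cut}
(a) If $\cQ$ is $h$-connected, then $\cQ(B_\tau(x))\ge h$ for $\cQ$-almost every $x$.

(b) Partition a set of full mass into cells of mass at least $p>0$. Call two cells linked if every point of each is adjacent to at least three quarters of the mass of the other. If each cell is linked to itself and the graph of links is connected, then $\cQ$ is $(p^2/4)$-connected.
\end{lemma}

For the Gaussian kernel, every distribution with compact connected support is thus $h$-connected for some $h>0$. To see this, use the Voronoi cells of a maximal $(\varepsilon_\tau/5)$-separated subset of the support.

\subsection{An Exponential Moment}

To treat one cluster inside a mixture, we replace all other points by a blank symbol $\dagger$, which is not a vertex and is adjacent to nothing. Let $\nu=w\cQ+(1-w)\delta_\dagger$ with $w\in(0,1]$. A \emph{selection rule} maps each finite sequence of points and blanks to a union of components of its threshold graph. It is \emph{stable} if deleting unselected entries never changes the selection.

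\begin{lemma}[Stable selection]\label{lem:stable}
Apply a stable rule to a $\mathrm{Poisson}(s)$ number of i.i.d.\ draws from $\nu$, and let $Z$ be the region of the selected points. For every $x$,
\[
\E\big[\one\{x\notin Z\}\,e^{sw\cQ(B_\tau(x)\cap Z)}\big]\le1.
\]
If $\cQ$ is $h$-connected and $c=swh$, then $z=\cQ(Z)$ satisfies $\E[(1-z)e^{cz}]\le1$.
\end{lemma}

The equation $(1-z)e^{cz}=1$ determines the giant component of an Erd\H{o}s--R\'enyi graph of mean degree $c$. Lemma~\ref{lem:stable} shows that it survives as an inequality for every $h$-connected distribution. A stable region is therefore likely to be either small or almost everything. Applying this to two different rules excludes the first alternative.

\begin{lemma}[Coverage]\label{lem:cover}
Let $\cQ$ be $h$-connected, let $X_1,X_2,\dots$ be i.i.d.\ from $\nu$, and let $s$ be an integer with $c=swh\ge4$. Using independent auxiliary randomness, one can define an event $\cG$ and a set $G^\circ$ of vertices among $X_1,\dots,X_s$, connected and nonempty on $\cG$, such that
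\[
\Prob(\cG^c)\le8ce^{-c/2},\qquad \E[\cQ(Z_{G^\circ}^c)\one_\cG]\le6e^{-c},\qquad \E[F_n\one_\cG]\le11\,nw\,e^{-c}\quad(n\ge s).
\]
Here $F_n$ counts the non-blank points among $X_1,\dots,X_n$ that lie outside $Z_{G^\circ}$.
\end{lemma}

\subsection{Total Error in Terms of the Distribution}

We return to the setting of \eqref{eq:old}. Let $S$ be a dense region with tail mass $\eta=\cP(S^c)$, and put $\cQ=\cP(\cdot\mid S)$ and $\cT=\cP(\cdot\mid S^c)$.

\begin{theorem}[Exponentially small core bias]\label{thm:exp}
Let $\cQ$ be $h$-connected, let $U$ consist of $s$ i.i.d.\ points from $\cQ$, and let $G$ be a largest component. Suppose that $c=sh\ge4$ and $34e^{-c}<\delta<1$. With probability at least $1-2\delta-8ce^{-c/2}$, both $\cQ(Z_G^c)$ and $1-|G|/s$ are at most $17e^{-c}/\delta$, and
\[
\|\mu_\cP-\hat\mu_G\|\le\eta\,\|\mu_\cQ-\mu_\cT\|+\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt s}+\frac{25\,e^{-sh}}{\delta}.
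\]
Moreover, $\Prob(G\ne U)\le8ce^{-c/2}+11se^{-c}$.
\end{theorem}

\textbf{Both exponents are sharp.} In the distributions built for Theorem~\ref{thm:lower}, a fraction $(1+o(1))e^{-c}$ of the sample is isolated. For the exponent $c/2$, put masses $(1-p)/2$, $p$, $(1-p)/2$ at $-1$, $0$, $1$, and take $1<\varepsilon_\tau<2$. This distribution is $h$-connected with $h=2p/(1+p)$. The sample misses the middle atom with probability $(1-p)^s$, which is $e^{-(1+o(1))c/2}$ as $p\to0$. On that event the core consists of copies of one atom.

\section{From Embedding Error to the Clustering Objective}\label{sec:regret}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., where $\Prob(Y_i=j)=\pi_j$ and $X_i$ has law $\cP_j$ given $Y_i=j$. Write $\mu_j=\mu_{\cP_j}$. KBC sees only the $X_i$, builds its cores from the first $s\le n$ of them, and outputs labels $\hat y_i$.

Choose any dense regions $S_j$, with tails $\eta_j=\cP_j(S_j^c)$, such that $\cP_j(\cdot\mid S_j)$ is $h_j$-connected. The algorithm does not know these regions. Define
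\[
w_j=\pi_j(1-\eta_j),\qquad w=\min_jw_j,\qquad \bar\eta=\sum_j\pi_j\eta_j,\qquad c=s\min_jw_jh_j.
\]
We measure the overlap between clusters by
\[
\beta=\Prob\big(Y_1\ne Y_2,\ \kappa(X_1,X_2)>\tau\big),\qquad
\omega=\frac1\tau\sum_{j\ne l}\pi_j\pi_l\langle\mu_j,\mu_l\rangle .
\]
Markov's inequality gives $\beta\le\omega$. Our bounds involve a failure probability $p_0$ and an error fraction $\zeta$:
\[
p_0=\frac{s^2\beta}2+8kce^{-c/2}+\frac{44e^{-c}}w+(k+1)e^{-sw/32},\qquad
\zeta=\bar\eta+11e^{-c}+\frac{3s\omega}w.
\]
The regret studied in \cite{ztc} is
\[
\mathrm{Reg}=\sum_{i=1}^n\Big(\max_j\langle\phi(X_i),\mu_j\rangle-\langle\phi(X_i),\mu_{\hat y_i}\rangle\Big).
\]
All statements below hold after a suitable numbering of the cores.

\begin{theorem}[Embedding error and regret of KBC]\label{thm:regret}
Suppose that $c\ge4$ and $\bar\eta\le w/8$, and let $\delta\in(0,1)$. With probability at least $1-p_0-4\delta$, KBC finds $k$ cores with
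\[
\|\mu_j-\hat\mu_{G_j}\|\le b_j:=\sqrt2\,\eta_j+\frac{2+3\sqrt{\ln(k/\delta)}}{\sqrt{sw_j}}+\frac{21ke^{-c}}\delta\qquad(j\le k),
\]
and $\mathrm{Reg}\le\min\{1,\zeta/\delta\}\cdot2n\max_jb_j$.
\end{theorem}

Compared with Proposition~3 of \cite{ztc}, the $b_j$ now depend only on the population and the parameters. The regret also carries the additional factor $\zeta/\delta$.

\section{Label Recovery}

Theorem~4 of \cite{ztc} recovers the labels $\arg\max_j\langle\phi(X_i),\mu_j\rangle$, given accurate cores and a margin at every data point. We recover the generating labels $Y_i$ from conditions on the mixture.

\begin{theorem}[Label recovery]\label{thm:labels}
Suppose that $c\ge4$ and $\bar\eta\le w/8$. With probability at least $1-p_0-\delta$, KBC has $\hat y_i\ne Y_i$ for at most $n\zeta/\delta$ points. With probability at least $1-p_0-n\zeta$, it has $\hat y_i=Y_i$ for all $i$, and $\mathrm{Reg}=0$.
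\end{theorem}

Call the mixture \emph{separated} if $\bar\eta=\beta=0$ and $\omega\le n^{-3}$. For example, suppose that each $\cP_j$ is $h_j$-connected at a Euclidean radius $\varepsilon$, and that the supports are at distance at least $g>\varepsilon$. Take the Gaussian kernel with $\sigma^2\le(g^2-\varepsilon^2)/(6\ln n)$ and $\tau=e^{-\varepsilon^2/2\sigma^2}$. Then $\beta=0$ and $\omega\le e^{-(g^2-\varepsilon^2)/2\sigma^2}\le n^{-3}$. Since $sw\ge c$, Theorem~\ref{thm:labels} gives the following.

\begin{corollary}\label{cor:sep}
Consider separated mixtures with $k$ fixed, $w$ bounded below and $c\to\infty$. For fixed $\delta$, with probability at least $1-\delta-o(1)$, KBC mislabels at most $11ne^{-c}/\delta+o(1)$ points. If $c-\ln n\to\infty$, it recovers every label with probability $1-o(1)$.
\end{corollary}

In particular, a subsample of size $(1+o(1))\ln n/\min_jw_jh_j$ suffices for exact recovery in any dimension. With $s=n$ and equal weights, no method does better.

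\begin{theorem}[Lower bound]\label{thm:lower}
Fix $k\ge2$ and $\gamma>0$. Let $c=c_n$ satisfy $c\to\infty$ and $\ln n-c\to\infty$, and put $h=kc/n$. For each large $n$ there are a Euclidean space, a Gaussian kernel and a threshold with the following property. Take any clustering procedure, possibly randomized, that knows all these parameters. Then there is a separated mixture of $k$ equally weighted $h$-connected distributions on which, with probability $1-o(1)$, the procedure mislabels at least
\[
(1-1/k-\gamma)\,ne^{-c}
\]
points under every numbering of its clusters.
\end{theorem}

Over this class, the optimal error fraction is thus of order $e^{-nh/k}$ in probability, and the threshold for exact recovery is $nh/k=\ln n+O(1)$. One greedy pass attains both.

\section{Discussion}

\textbf{Scope.} Bound \eqref{eq:old} applies to an arbitrary set $G$. Our bounds use the way the core is built: Theorem~\ref{thm:total} covers growth procedures, and Theorems~\ref{thm:exp}--\ref{thm:labels} cover KBC. We do not treat procedures that release absorbed points, or kernels fitted to the same sample.

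\textbf{Limitations.} Theorem~\ref{thm:total} allows any overlap. Theorems~\ref{thm:regret} and~\ref{thm:labels} need $s^2\beta$ to be small, since a single edge can merge two cores. The lower bound lets the dimension grow with $n$. For regular shapes in a fixed dimension, geometric arguments \cite{penrose,arias} can give more than a bound in terms of $h$ alone.

\section{Conclusions}

A grown core estimates the population restricted to its own region essentially as well as an independent sample would. Under a cut condition, that region misses an exponentially small part of the dense region. Together with a small overlap between clusters, this replaces the hypothesis of accurate cores in \cite{ztc} by a guarantee for KBC as it is run. On separated mixtures of equal weight, the resulting error rate and recovery threshold are minimax optimal.

\appendix

\section{Notations}\label{app:notation}

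\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n,\ s,\ m$ & Sizes of the dataset, the subsample and a core.\\
$B_\tau(x)$ & Points $y$ with $\kappa(x,y)>\tau$.\\
$Z_G,\ \cQ_G,\ \eta_G$ & Region of a core, the truncation to it, and the mass outside it.\\
$h,\ w,\ c$ & Cut constant, mass of a dense region, and the exponent $swh$.\\
$\beta,\ \omega$ & Overlap between clusters, in edges and in embeddings.\\
$p_0,\ \zeta$ & Failure probability and error fraction of KBC.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:run}}

\begin{proof}
Replacing $K$ by $256K$ only changes $C_0$, so assume $K\ge256L$. Let $p_t=\cP(A_t)$ and $u_t=1-p_1-\dots-p_t$. Let $N_t$ be the number of points absorbed by no core after step $t$, and put $\rho_t=N_t/(Nu_t)$ when $u_t>0$. Steps with $u_{t-1}=0$ almost surely contribute nothing, and we ignore them. Let $J_t$ be the set of steps $v\le t$ given to our core.

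By induction, given the history up to step $t$, the unabsorbed points are i.i.d.\ from $\cP$ conditioned on $(A_1\cup\dots\cup A_t)^c$. Note that $u_t$ is known before step $t$ is carried out.

\emph{Step 1: the exploration martingale.} In each step $v$ given to our core, test the unabsorbed points one at a time for membership in $A_v$, revealing a point's position if it belongs. The test of $X_i$ gives the martingale increment
\[
\psi(X_i)\one\{X_i\in A_v\}-\frac1{u_{v-1}}\int_{A_v}\psi\,d\cP .
\]
Its norm is at most $2$, and its conditional second moment is at most $p_v/u_{v-1}\le1$. Let $\Lambda$ be the running sum of $p_v/u_{v-1}$ over the tests. Stop just before the first test that would make $\Lambda$ exceed $2K$.

Apply Fact~\ref{fact:pinelis} to this stopped martingale, and also to the one obtained with $\psi\equiv1$. With probability at least $1-4e^{-L}$, both stay below $2\sqrt{KL}+4L/3\le3\sqrt{KL}$ in norm. On this event, if the stop occurs, the core has absorbed at least $2K-1-3\sqrt{KL}>K$ points. Hence every $t$ with $|G_t|\le K$ satisfies
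\begin{equation}\label{eq:step1}
N\sum_{v\in J_t}\rho_{v-1}p_v\le2K,\qquad
\Big\|\sum_{x\in G_t}\psi(x)-N\sum_{v\in J_t}\rho_{v-1}\int_{A_v}\psi\,d\cP\Big\|\le3\sqrt{KL}.
\end{equation}

\emph{Step 2: $\rho_t$ is close to one.} Let $y>L'>0$ and $\epsilon=\sqrt{L'/y}$. We claim that, with probability at least $1-2e^{-L'}$, for all $t$,
\begin{equation}\label{eq:step2}
Nu_t\ge y\ \Longrightarrow\ |\sqrt{\rho_t}-1|\le\epsilon,\qquad Nu_t<y\ \Longrightarrow\ N_t\le4y .
\end{equation}
This is trivial if $y>N$. Otherwise put $u=y/N$, and for $\theta=(1\pm\epsilon)^2$ define
\[
M_t=\Big(1+\frac{(\theta-1)u}{\max(u_t,u)}\Big)^{N_t},\qquad x_t=\frac{N_tu}{\max(u_t,u)}.
\]
Given the past, $N_t$ is binomial with parameters $N_{t-1}$ and $u_t/u_{t-1}$. The binomial generating function shows that $M_t$ is a martingale as long as $u_t\ge u$. For $\theta>1$ it is a supermartingale at all times. For $\theta<1$ we stop it before $u_t$ falls below $u$.

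We have $M_0\le e^{(\theta-1)y}$, and concavity of the logarithm gives $\ln M_t\ge x_t\ln\theta$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L'}$,
\[
x_t\ln\theta-(\theta-1)y\le L'\quad\text{at all these times.}
\]
Since $\theta\ln\theta-\theta+1\ge(\sqrt\theta-1)^2=L'/y$, this forces $x_t\le(1+\epsilon)^2y$ for the upper sign and $x_t\ge(1-\epsilon)^2y$ for the lower sign. Finally, $x_t=\rho_ty$ if $u_t\ge u$, and $x_t=N_t$ otherwise. This proves \eqref{eq:step2}.

\emph{Step 3: summing over scales.} Let $I$ be the largest integer with $4^I\le\sqrt{K/L}$. For $0\le i\le I$, apply \eqref{eq:step2} with $y_i=K4^{-i}$ and $L'=L+i\le2^iL$. The corresponding $\epsilon_i$ satisfies
\[
\epsilon_i\le2^{3i/2}\sqrt{L/K}\le(L/K)^{1/8}\le1/2.
\]
The failure probabilities sum to at most $4e^{-L}$. Outside these failures, $Nu_t\ge y_i$ implies $|\rho_t-1|\le3\epsilon_i$ and $\rho_t\ge1/4$.

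Fix $t$ with $|G_t|\le K$. Let $t'$ be the smaller of $t$ and the first time $v\ge0$ with $Nu_v<y_I$. The steps $v\in J_{t'}$ with $Nu_{v-1}\ge y_0$ have $N\sum p_v\le8K$ by \eqref{eq:step1}. Those with $y_i\le Nu_{v-1}<y_{i-1}$ have $N\sum p_v\le y_{i-1}$, because the sets $A_v$ are disjoint. Therefore
\[
N\sum_{v\in J_{t'}}|\rho_{v-1}-1|\,p_v\le24K\epsilon_0+\sum_{i=1}^I3\epsilon_iy_{i-1}
\le\Big(24+12\sum_{i\ge1}2^{-i/2}\Big)\sqrt{KL}\le53\sqrt{KL}.
\]
If $t'<t$, the later steps absorb at most $4y_I$ points and have total mass at most $y_I/N$. They contribute at most $5y_I\le20\sqrt{KL}$. Combining these bounds with \eqref{eq:step1} at time $t'$ gives $76\sqrt{KL}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:total}}

\begin{proof}
Take $\psi=(\phi,1)/\sqrt2\in\mathcal H\oplus\mathbb R$. It suffices to prove, for a universal $C_1$, that
\begin{equation}\label{eq:psi}
\Big\|\sum_{x\in G}\psi(x)-s\int_{Z_G}\psi\,d\cP\Big\|\le C_1(\sqrt{mL}+L).
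\end{equation}
Indeed, the last coordinate gives the second bound in \eqref{eq:main}. With $z=\cP(Z_G)$,
\[
m\|\hat\mu_G-\mu_{\cQ_G}\|\le\|m\hat\mu_G-sz\mu_{\cQ_G}\|+|m-sz|.
\]
This gives the first bound when $L\le m$. When $L>m$ it is trivial for $C\ge\sqrt2$. The statement about $\cP^\star$ is the triangle inequality.

\emph{Components.} Fix finitely many thresholds $\tau_1>\tau_2>\cdots$, and grow one core from the seed $X_i$ as follows. At threshold $\tau_1$, for each core point $g$ in turn, add the part of $B_{\tau_1}(g)$ outside the current region. When all core points have been used, repeat with $\tau_2$, and so on. At the end of each stage, the core is the component $G$ of $X_i$ at that threshold, and its region is $Z_G$.

For $K=1,2,4,\dots,2^{\lceil\log_2s\rceil}$, put $L_K=\ln(64s^2/(K^2\delta))\ge1$. Call $i$ \emph{$K$-bad} if Lemma~\ref{lem:run} fails for the run from $X_i$, with $N=s-1$ and parameters $\max(K,L_K)$ and $L_K$. This has probability at most $\delta K^2/(8s^2)$. By Markov's inequality, more than $K/2$ indices are $K$-bad with probability at most $\delta K/(4s)$. These probabilities sum to at most $\delta$.

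Outside these events, every component with $K/2<m\le K$ contains an index that is not $K$-bad. The run from that index bounds the left side of \eqref{eq:psi} by $C_0\sqrt{\max(K,L_K)L_K}+2$. Since $K<2m$ and $L_K\le6L$, we obtain \eqref{eq:psi}.

Now let the finite set of thresholds increase to all rationals in $(0,1)$. The probability bound for \eqref{eq:psi} is preserved. For a real $\tau$, take rationals $\tau'\downarrow\tau$. The graph at $\tau'$ eventually equals the graph at $\tau$, and the regions increase to the region at $\tau$. Thus \eqref{eq:psi} passes to the limit.

\emph{General procedures.} Take a union bound in Lemma~\ref{lem:run} over the at most $s^\ell$ tuples of seed indices, the at most $\ell$ cores, and the at most $2s$ values of $K$. This requires the parameter $\ln(16\ell s^{\ell+1}/\delta)=O(\ell\ln(2s/\delta))$. Restoring the seeds and replacing $s-\ell$ by $s$ costs at most $2\ell$.
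\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
(a) If $x$ is an atom of mass $q$, the cut at $\{x\}$ and the fact that $x\in B_\tau(x)$ give $\cQ(B_\tau(x))\ge q+h(1-q)\ge h$. So for $h'<h$ the set $\{x:\cQ(B_\tau(x))\le h'\}$ contains no atom. If it had positive mass, it would contain sets $A$ of arbitrarily small positive mass. Their cuts are at most $h'\cQ(A)$, which contradicts $h$-connectedness.

(b) Given $A$, call a cell inner if $A$ contains at least half of its mass. If both kinds of cell occur, an inner cell is linked to a cell that is not inner, and the cut is at least $(p/2)(p/4)$. If no cell is inner, each point of $A$ is adjacent to mass at least $p/4$ of $A^c$ within its own cell, so the cut is at least $p\cQ(A)/4$. If all cells are inner, it is likewise at least $p\cQ(A^c)/4$. Each of these is at least $(p^2/4)\cQ(A)\cQ(A^c)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

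\begin{proof}
Fix $x$ and a finite sequence $X_1,\dots,X_{n'}$. For a set $R$ of indices, let $Z^{-R}$ be the region selected after deleting the entries in $R$. Call $R$ a \emph{witness} if $x\notin Z^{-R}$ and $X_i\in B_\tau(x)\cap Z^{-R}$ for all $i\in R$. The empty set is allowed.

There is at most one witness. To see this, let $Z'$ be the region selected after deleting every entry in $B_\tau(x)$, and let $R$ be a witness. Since $x\notin Z^{-R}$, no entry in $B_\tau(x)$ is selected once $R$ has been deleted. By stability, deleting the remaining such entries changes nothing, so $Z^{-R}=Z'$. An entry outside $R$ that lies in $Z^{-R}$ is adjacent to a selected entry, so it is selected, and hence is not in $B_\tau(x)$. It follows that
\[
R=\{i:X_i\in B_\tau(x)\cap Z'\},
\]
and the right side does not depend on $R$.

Let $Z_N$ be the region selected from $N$ i.i.d.\ draws, and put
\[
a_{N,r}=\E\big[\one\{x\notin Z_N\}\,(w\cQ(B_\tau(x)\cap Z_N))^r\big].
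\]
A given set of $r$ indices is a witness with probability $a_{n'-r,r}$. Uniqueness gives $\sum_r\binom{n'}ra_{n'-r,r}\le1$. Multiplying by $e^{-s}s^{n'}/n'!$ and summing over $n'$ yields
\[
\sum_{N\ge0}\frac{e^{-s}s^N}{N!}\sum_{r\ge0}\frac{s^r}{r!}\,a_{N,r}\le1,
\]
which is the first claim. For the second, Jensen's inequality and $h$-connectedness give
\[
\int_{Z^c}e^{sw\cQ(B_\tau(x)\cap Z)}\,d\cQ(x)\ge(1-z)e^{swhz}.
\]
Take expectations and use the first claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
We first work with $X_1,\dots,X_N$, where $N\sim\mathrm{Poisson}(s)$ is independent of the points. By Lemma~\ref{lem:stable}, every stable rule satisfies
\begin{equation}\label{eq:dich}
\E[(1-z)\one\{z\ge a\}]\le e^{-ca}\qquad(0\le a\le1).
\end{equation}

\emph{Step 1: two stable rules.} Order the components by their smallest index. Rule~1 selects the shortest initial segment of components whose joint region has $\cQ$-mass at least $1/2$, or all components if there is no such segment. Rule~2 selects the first component whose region has the largest $\cQ$-mass. Both select nothing if there are no vertices.

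Deleting unselected entries leaves the selected components intact. It can only remove other components or replace them by pieces, whose regions are no larger and whose smallest indices are no smaller. So both rules are stable. Let $G^\circ$ be the output of Rule~2, let $z^\circ=\cQ(Z_{G^\circ})$, and let $\cG=\{z^\circ\ge1-1/c\}$.

\emph{Step 2: one component covers almost everything.} Suppose that $z^\circ<1/2-1/c$. There are two cases.

In the first, all components together cover mass less than $1/2$. By Lemma~\ref{lem:cut}(a), the expected uncovered mass is $\int e^{-sw\cQ(B_\tau(x))}d\cQ(x)\le e^{-c}$. So this case has probability at most $2e^{-c}$.

In the second, Rule~1 stops with $1/2\le z<1-1/c$, since its last component adds at most $z^\circ$. By \eqref{eq:dich} and Markov's inequality, this has probability at most $ce^{-c/2}$.

The same argument for Rule~2 gives $\Prob(1/2-1/c\le z^\circ<1-1/c)\le ce^{1-c/2}$. Adding the three bounds, and using \eqref{eq:dich} once more, we get for $c\ge4$
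\[
\Prob(\cG^c)\le4ce^{-c/2},\qquad\E[(1-z^\circ)\one_\cG]\le e^{1-c}.
\]

\emph{Step 3: missed sample points.} A non-blank $X_i\notin Z_{G^\circ}$ with $i\le N$ is unselected, so deleting it changes neither $G^\circ$ nor $\cG$. Thus the number $F_N$ of such points satisfies
\[
\E[F_N\one_\cG\mid N=j]\le jw\,\E[(1-z^\circ)\one_\cG\mid N=j-1].
\]
Since $j\,\Prob(N=j)=s\,\Prob(N=j-1)$, we obtain $\E[F_N\one_\cG]\le swe^{1-c}$.

\emph{Step 4: fixed sample size.} Condition on $N\le s$. This has probability at least $1/2$, because a Poisson variable with integer mean has its mean as a median. So the three bounds above at most double. The points with $N<i\le n$ are independent of $G^\circ$ given $N$, and add at most $2nwe^{1-c}$ to $\E[F_n\one_\cG]$. The lemma follows from $2e\le6$ and $4e\le11$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $w=1$. Outside an event of probability $8ce^{-c/2}+\delta$, the event $\cG$ holds and
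\[
F_s/s+\cQ(Z_{G^\circ}^c)\le17e^{-c}/\delta<1/2.
\]
The component containing $G^\circ$ contains all sample points in $Z_{G^\circ}$. It has at least $s-F_s>s/2$ points, so it is $G$. This proves the bounds on $\cQ(Z_G^c)$ and $1-|G|/s$.

For nonempty $G\subsetneq U$ we have $\hat\mu_U-\hat\mu_G=(1-|G|/|U|)(\hat\mu_{U\setminus G}-\hat\mu_G)$, an identity also used in \cite{ztc}. Hence
\begin{equation}\label{eq:subset}
\|\hat\mu_U-\hat\mu_G\|\le\sqrt2\,(1-|G|/|U|).
\end{equation}
Combine this with $17\sqrt2\le25$, Fact~\ref{fact:iid}, and $\mu_\cP-\mu_\cQ=\eta(\mu_\cT-\mu_\cQ)$. Finally, $G\ne U$ implies that $\cG$ fails or $F_s\one_\cG\ge1$, and Markov's inequality gives the last claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:regret} and~\ref{thm:labels}}

\begin{proof}
Decrease each $h_j$ so that $sw_jh_j=c$. For each $j$, blank out every point except those with $Y_i=j$ and $X_i\in S_j$. Lemma~\ref{lem:cover} then gives $G_j^\circ$, $\cG_j$ and counts $F_{j,n}$. Within the subsample, let $U_j$ be the set of points with label $j$, and let $R_j$ be the number of them outside $S_j$.

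\emph{Step 1: the $k$ largest components are the right ones.} Let $\cE$ be the event that
\begin{enumerate}
\item no edge of the subsample joins different labels;
\item every $\cG_j$ holds, and $\sum_jF_{j,s}<sw/4$;
\item $|U_j|-R_j\ge3sw_j/4$ for every $j$, and $\sum_jR_j\le sw/4$.
\end{enumerate}
The first condition fails with probability at most $s^2\beta/2$. The second fails with probability at most $8kce^{-c/2}+44e^{-c}/w$, by Markov's inequality. The third fails with probability at most $ke^{-sw/32}+e^{-sw/24}$, by Chernoff's bounds and $\bar\eta\le w/8$. Thus $\Prob(\cE^c)\le p_0$.

On $\cE$, let $G_j$ be the component of the full subsample graph that contains $G_j^\circ$. Then $G_j\subseteq U_j$ and
\[
|G_j|\ge|U_j|-R_j-F_{j,s}>sw_j/2.
\]
Fewer than $sw/2$ points lie outside $G_1\cup\dots\cup G_k$. These components are therefore the cores of KBC.

\emph{Step 2: embedding error.} Given the labels, $U_j$ is i.i.d.\ from $\cP_j$. Put $\lambda=\ln(k/\delta)$. By Fact~\ref{fact:iid}, Hoeffding's inequality and Markov's inequality, with probability at least $1-3\delta$ the following hold for all $j$ with $U_j\ne\emptyset$:
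\[
\|\mu_j-\hat\mu_{U_j}\|\le\frac{1+\sqrt{2\lambda}}{\sqrt{|U_j|}},\qquad
\frac{R_j}{|U_j|}\le\eta_j+\sqrt{\frac\lambda{2|U_j|}},\qquad
F_{j,s}\one_{\cG_j}\le\frac{11ksw_je^{-c}}\delta .
\]
On $\cE$ we have $|U_j|\ge3sw_j/4$, and \eqref{eq:subset} gives $\|\hat\mu_{U_j}-\hat\mu_{G_j}\|\le\sqrt2(R_j+F_{j,s})/|U_j|$. Adding the terms gives $\|\mu_j-\hat\mu_{G_j}\|\le b_j$.

\emph{Step 3: labels.} Call an index $i\le n$ with $Y_i=j$ \emph{safe} if
\[
X_i\in S_j\cap Z_{G_j^\circ},\qquad
\sum_{i'\le s:\,Y_{i'}\ne j}\kappa(X_i,X_{i'})<\frac{\tau w}2,\qquad
\sum_{l\ne j}\pi_l\langle\phi(X_i),\mu_l\rangle<\frac{\tau w}s .
\]
The two sums have expectations at most $s\tau\omega$ and $\tau\omega$. By Lemma~\ref{lem:cover} and Markov's inequality, the number $V$ of unsafe indices satisfies $\E[V\one_\cE]\le n\zeta$.

Let $\cE$ hold and let $i$ be safe. Since $X_i$ is adjacent to a point of $G_j$, we have $\langle\phi(X_i),\hat\mu_{G_j}\rangle>\tau/s$. For $l\ne j$, the core $G_l$ has more than $sw/2$ points, all of label $l$, so $\langle\phi(X_i),\hat\mu_{G_l}\rangle<\tau/s$. Hence $\hat y_i=Y_i$.

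\emph{Step 4: regret.} For a safe $i$, Lemma~\ref{lem:cut}(a) gives, almost surely,
\[
\langle\phi(X_i),\mu_j\rangle\ge\tau(1-\eta_j)h_j\ge\tau c/s>\tau/s.
\]
For $l\ne j$ we have $\langle\phi(X_i),\mu_l\rangle<\tau/s$, because $\pi_l\ge w$. So on $\cE$ safe points have zero regret.

Each empirical score is within $\max_j\|\mu_j-\hat\mu_{G_j}\|$ of the true score, so any other point has regret at most twice that amount. On the events of Steps~1 and~2 we thus have $\mathrm{Reg}\le2V\max_jb_j$. Both theorems now follow from $V\le n$ and
\[
\Prob(\cE,\ V>n\zeta/\delta)\le\delta,\qquad\Prob(\cE,\ V\ge1)\le n\zeta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We draw the mixture at random and show that isolated sample points carry almost no information about their labels.

\emph{Step 1: the mixture.} Put $p=h+n^{-2}$. Take $k$ independent Erd\H{o}s--R\'enyi graphs, each with $M$ vertices and edge probability $p$. Let $\mathbf A$ be the adjacency matrix of their disjoint union, which has $d=kM$ vertices.

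By Hoeffding's inequality, a given set of $a\le M/2$ vertices in a block has fewer than $ha(M-a)$ outgoing edges with probability at most $e^{-aM/n^4}$. Choose $M=M_n$ so large that $k\sum_{a\ge1}M^ae^{-aM/n^4}=o(1)$ and $n^2/d=o(1)$. With probability $1-o(1)$, no such set exists.

The matrix $I+\mathbf A/(2d)$ is positive definite, so it is the Gram matrix of $d$ unit vectors in $\mathbb R^d$. Their squared distances are $2-1/d$ along edges and $2$ otherwise. Apply a uniformly random orthogonal map, and let $\cP_j$ be uniform on the vectors of block $j$.

Choose $\sigma$ with $e^{-1/(4d\sigma^2)}\le n^{-3}$, and choose $\tau$ with $\varepsilon_\tau^2=2-1/(2d)$. Adjacency of distinct vectors is then given by $\mathbf A$, and $\beta=0$ and $\omega\le n^{-3}$. So with probability $1-o(1)$ the mixture is separated and each $\cP_j$ is $h$-connected.

\emph{Step 2: reduction to a graph.} By orthogonal invariance, the law of the sample given its Gram matrix does not depend on the labels. Unless a vertex is sampled twice, which has probability at most $n^2/d$, that Gram matrix is determined by the threshold graph of the sample.

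Up to $o(1)$ in total variation, the procedure is thus a randomized function of the graph in the following model. The $n$ labels are independent and uniform. Pairs with equal labels are joined independently with probability $p$, and other pairs are not joined.

\emph{Step 3: isolated points.} Let $\mathcal I$ be the set of isolated vertices. Since $np/k=c+o(1)$ and $np^2\to0$,
\[
\E|\mathcal I|=n(1-p/k)^{n-1}=(1+o(1))\,ne^{-c}\to\infty.
\]
Two given vertices are both isolated with probability
\[
\frac{1-p}k\Big(1-\frac{2p-p^2}k\Big)^{n-2}+\Big(1-\frac1k\Big)\Big(1-\frac{2p}k\Big)^{n-2}=(1+o(1))\,e^{-2c}.
\]
By Chebyshev's inequality, with probability $1-o(1)$ we have $|\mathcal I|=(1+o(1))ne^{-c}$, and the sizes of the classes outside $\mathcal I$ differ by at most $n^{2/3}+|\mathcal I|$.

\emph{Step 4: their labels are almost uniform.} Condition on the graph, the labels outside $\mathcal I$ and the output of the procedure, and suppose that the event of Step~3 holds. A labeling of $\mathcal I$ then has probability proportional to $(1-p)^{\sum_j\binom{n_j}2}$, where the $n_j$ are the resulting class sizes.

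Given all other labels, a vertex of $\mathcal I$ therefore has label $j$ with probability proportional to $(1-p)^{n_j'}$, where $n_j'$ counts the other vertices of label $j$. Whatever those labels are,
\[
p\,|n_j'-n_l'|\le p\,(n^{2/3}+2|\mathcal I|)=O(n^{-1/3}\ln n+ce^{-c})=o(1).
\]
So each label has conditional probability at most $1/k+o(1)$. By averaging, the same holds given only some of the other labels in $\mathcal I$.

Reveal these labels one at a time. For each numbering of the output clusters, the number of correct labels in $\mathcal I$ is stochastically dominated by a binomial variable with parameters $|\mathcal I|$ and $1/k+o(1)$. There are $k!$ numberings and $|\mathcal I|\to\infty$. Hence, with probability $1-o(1)$, all of them leave at least $(1-1/k-\gamma)ne^{-c}$ errors.

This holds on average over the random mixture, which belongs to the stated class with probability $1-o(1)$. It therefore holds for some mixture in the class.
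\end{proof}

\end{document}
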